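# LONG STEPS FROM A COLD START: SQUARE-ROOT ACCELERATION FROM SMALL RANDOM INITIALIZATION IN NEAR-ISOMETRIC MATRIX SENSING

Claude

*Autonomous unpublished manuscript*

## Abstract

Silver stepsizes accelerate factorized gradient descent near a low-rank solution, with exponent $0.786$ in the condition number, but they can diverge from small random initialization. For noiseless, near-isometric measurements, we show that a different predetermined schedule removes both limitations. Suppose the target has rank $r$ and nonzero singular values in $[1/\kappa,1]$. From a suitably small Gaussian initialization, plain gradient descent reaches error $\varepsilon$ in $\widetilde O(r^2+r^{3/2}\sqrt{\min\{\kappa,1/\varepsilon\}})$ steps, with probability at least $1-\varepsilon$. Every factor width $k\ge r$ is allowed, with one factor initialized at zero when $k<2r$ and $r>1$. The restricted isometry constant must be at most $1/(r\,\mathrm{polylog})$. Below width $d_1+d_2$ it must also be at most $c/(\kappa\sqrt r)$. The exponent $1/2$ cannot be improved by predetermined nonnegative schedules under which the solutions are not linearly unstable.

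## 1 Introduction

A standard way to recover a low-rank matrix from linear measurements is to write it as $UV^\top$ and run gradient descent on the factors. With a constant stepsize, this succeeds from a warm start (Tu et al., 2016) and from a small random start (Stöger & Soltanolkotabi, 2021; Soltanolkotabi et al., 2023). The resulting iteration bounds grow at least linearly with the condition number $\kappa$ of the target.

Anonymous (2027) showed that changing the stepsizes already helps. Near a solution, a repeated Silver block halves the error in $O(\kappa^{0.786\ldots})$ steps for near-isometric measurements. The same paper showed that this schedule diverges with probability bounded away from zero under arbitrarily small Gaussian initialization. Together, these findings raise a question:

> *Can a stepsize sequence fixed in advance give square-root acceleration along the whole trajectory, starting from a small random point?*

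The difficulty is that such a trajectory passes near as many as $r$ saddle points. It leaves them at times determined by unknown singular values, and a long step taken during a departure can overshoot.

We answer the question affirmatively for near-isometric sensing. Our main contributions are as follows.

- **Acceleration from a cold start.** One schedule of positive steps, independent of the measurements and the iterates, recovers the target in $\widetilde O(r^2+r^{3/2}\sqrt\kappa)$ steps under the isometry and initialization conditions of Theorem 4.1. It uses no momentum, preconditioner, projection or injected noise.
- **A condition-free guarantee at full width.** For $k\ge d_1+d_2$, error $\varepsilon$ is reached in $\widetilde O(r^2+r^{3/2}\varepsilon^{-1/2})$ steps from $\widetilde O(r^3(d_1+d_2))$ Gaussian measurements, however small the least singular value is.
- **Two tools.** We construct Chebyshev-type blocks that amplify perturbations only polylogarithmically. We also give a log-determinant potential that bounds the time spent near saddles, even when the steps far exceed the classical stability limit.

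We do not treat noise or ill-conditioned sensing operators, both of which the local theorem of Anonymous (2027) allows. Our bounds also carry powers of $r$ and large, unoptimized powers of logarithms.

## 2 Related work

**Stepsize acceleration.** Chebyshev steps give the square-root rate on quadratics (Young, 1953). Their recursive ordering is due to Lebedev & Finogenov (1971), and Agarwal et al. (2021) bounded its accumulated perturbations polynomially. We use that ordering and insert damping at every level. On general smooth convex functions, the Silver rate of Altschuler & Parrilo (2025) is essentially optimal for predetermined steps (Ye & Liu, 2026; Jeong & Hong, 2026), so our result must use the structure of the factorization.

**Long steps beyond convexity.** The closest work is Anonymous (2027). He & Jiang (2026) find stationary points at the accelerated rate under a Lipschitz Hessian, using epochs of long steps together with a descent test; see also Liu et al. (2026). Davis et al. (2024) obtain local, nearly linear convergence in overparameterized sensing with adaptive long steps. Our schedule uses no feedback, and the conclusion is recovery from a random start.

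**Small initialization.** Splitting the iterate into signal, misalignment and excess parts follows Li et al. (2018) and Stöger & Soltanolkotabi (2021). The latter also view the first iterations as a power method. We accelerate that phase with geometrically spaced steps, as in the ADI shifts of Peaceman & Rachford (1955). Initializing one factor at zero is familiar from Hu et al. (2022). Our potential resembles the entropy potentials of mirror descent.

**Preconditioning.** Scaled gradient descent needs only polylogarithmically many iterations from small initialization (Xu et al., 2026), under an isometry constant polynomially small in $\kappa$. It is faster than our method, but it changes the update direction.

## 3 Preliminaries and problem setup

### 3.1 Low-rank matrix sensing

Let $X_\star\in\mathbb R^{d_1\times d_2}$ have rank $r$ and nonzero singular values in $[1/\kappa,1]$. Put $d=d_1+d_2$. We observe $y=\mathcal A(X_\star)\in\mathbb R^m$.

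**Definition 3.1.** The operator $\mathcal A$ has rank-$3r$ RIP with constant $\delta$ if $(1-\delta)\|H\|_F^2\le\|\mathcal A(H)\|^2\le(1+\delta)\|H\|_F^2$ whenever $\operatorname{rank}H\le3r$.

Stack the factors as $W=[U;V]\in\mathbb R^{d\times k}$. We run $W_{t+1}=W_t-h_t\nabla g(W_t)$ on

$$g(W)=\tfrac12\|\mathcal A(UV^\top)-y\|^2+\tfrac18\|U^\top U-V^\top V\|_F^2 .$$

Up to a rescaling of $\mathcal A$ by $1+O(\delta)$, this is the objective of Anonymous (2027). We write $\lesssim$ for inequality up to a universal constant.

### 3.2 Two forms of the update

Let $D=\operatorname{diag}(I_{d_1},-I_{d_2})$, and set

$$X=UV^\top,\qquad Z=WW^\top,\qquad G=W^\top W,\qquad \Omega=W^\top DW .$$

For a $d_1\times d_2$ matrix $H$, let $\widetilde H=\left(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\right)$.

**Residual form.** We have $g=\frac12\|e\|^2$, where $e=(\mathcal A(X)-y,\ \Omega/2)$. The adjoint of the Jacobian of $e$ sends $(u,H)$, with $H$ symmetric, to $\widetilde R_uW+DWH$, where $R_u=\mathcal A^*u$. These two terms are orthogonal because $\widetilde R_uD$ is skew-symmetric. Hence the Gram operator $\mathcal K$ of the Jacobian satisfies

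$$\langle(u,H),\mathcal K(u,H)\rangle=\langle Z,\widetilde R_u^2\rangle+\langle G,H^2\rangle. \tag{1}$$

In particular, with $R=\mathcal A^*(\mathcal A(X)-y)$,

$$\|\nabla g\|_F^2=\langle e,\mathcal Ke\rangle=\|\widetilde RW\|_F^2+\tfrac14\|W\Omega\|_F^2. \tag{2}$$

The map $W\mapsto e$ is quadratic. Writing $q$ for its homogeneous quadratic part, one step gives exactly

$$e_+=(I-h\mathcal K)e+h^2q(\nabla g),\qquad \|q(\Xi)\|\le\|\Xi\|_F^2. \tag{3}$$

The bound on $q$ uses $\|\mathcal A(H)\|\le\sqrt{1+\delta}\,\|H\|_*$.

**Multiplicative form.** Write $\widetilde X_\star=Q_+\Sigma Q_+^\top-Q_-\Sigma Q_-^\top$, where $\Sigma$ holds the $r$ nonzero singular values and $[Q_+,Q_-]$ has orthonormal columns. Set

$$Z_\star=2Q_+\Sigma Q_+^\top,\qquad \Delta=Z-Z_\star,\qquad E=(\mathcal A^*\mathcal A-I)(X-X_\star).$$

Since $DZD=Z-2\widetilde X$, we have $\nabla g=MW$, where

$$M=\tfrac12Z-\widetilde X_\star+\widetilde E=Q_-\Sigma Q_-^\top+B,\qquad B=\tfrac12\Delta+\widetilde E. \tag{4}$$

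### 3.3 Stable blocks and their quadratic behavior

Given steps $h_0,\dots,h_{n-1}$, put $p_{s,t}(\lambda)=\prod_{s\le j<t}(1-h_j\lambda)$. Let $\|\cdot\|_\infty$ denote the supremum over $[0,L]$.

**Proposition 3.2.** *For all $T,L>0$, there is an explicit block $\mathsf B(T,L)$ of $n\lesssim1+\sqrt{LT}$ positive steps with sum $T$, and a number $1\le\Gamma\lesssim\log^{13}(2+LT)$, such that:*

1. *$\|p_{0,t}\|_\infty\le1$ for every $t\le n$;*
2. *$\sum_{s<t}h_s\|p_{s+1,t}\|_\infty\le\Gamma T$ for every $t\le n$;*
3. *$p_{0,n}(\lambda)^2\le1-c\min\{1,T\lambda\}$ on $[0,L]$, for a universal $c>0$;*
4. *$\max_sh_s\ge T/16$ and $(\sum_s\sqrt{h_s})^2\le\Gamma T$.*

The construction and proof are in Appendix B.1.

## 4 Main results: acceleration from small initialization

### 4.1 The schedule and its guarantee

Fix $\varepsilon\in(0,1/2)$. Call a factor *Gaussian* if its entries are independent $N(0,\alpha^2/k)$ variables. We consider two regimes.

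- **Regime I (any width).** The factor $U_0$ is Gaussian. Either $V_0=0$ and $k\ge r$, or $V_0$ is an independent Gaussian factor and $k\ge2r$. When $r=1$, the second option is also allowed with $k=1$. Put $\ell=\log(d\kappa/\varepsilon)$.
- **Regime II (full width).** The factors are independent Gaussians and $k\ge d$. Here $\kappa=\infty$ is allowed. Put $\ell=\log(d/\varepsilon)$.

For universal constants $C_0,C_1,C_2,c_1$, define

$$\Lambda=\lceil C_0\ell^{27}\rceil,\qquad \eta=\frac1{r\Lambda^2},\qquad P=r^2\Lambda^3 .$$

The schedule has two parts.

1. **Prelude (Regime I only).** Repeat the sweep $\frac12,1,2,\dots,2^{\lceil\log_2(8\kappa)\rceil}$ a total of $t_0=\lceil C_2\ell\rceil$ times. Let $n_0$ be the number of these steps.
2. **Stages.** For $\rho=2\sqrt r,\ \sqrt r,\ \sqrt r/2,\dots$, as long as $\rho>\varepsilon/2$, put $\bar\rho=\max\{\rho,c_1/\kappa\}$ and run $P$ copies of $\mathsf B(\eta/\bar\rho,\ C_1(1+\bar\rho))$.

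The initialization scale may be any number with

$$e^{-\sqrt\Lambda}\le\alpha\le\eta^3\varepsilon^2d^{-1}(20\kappa)^{-2n_0}. \tag{5}$$

The last factor is omitted in Regime II. The interval is nonempty for large $C_0$, because $n_0\lesssim C_2\ell^2$.

**Theorem 4.1.** *The universal constants can be chosen so that the following holds. Suppose $\mathcal A$ has rank-$3r$ RIP with $\delta\le\eta$. In Regime I, suppose also that $\delta\le c_1/(\kappa\sqrt r)$. Let $\alpha$ satisfy (5). Then, with probability at least $1-\varepsilon$, the last iterate satisfies*

$$\|UV^\top-X_\star\|_F\le\varepsilon ,$$

*and every iterate of stage $\rho$ has error at most $4\rho$. The total number of steps is at most*

$$\Lambda^4\left(r^2+r^{3/2}\sqrt{\min\{\kappa,1/\varepsilon\}}\right).$$

At the exact rank, an eventually periodic schedule converges linearly.

**Corollary 4.2.** *In Theorem 4.1, let $k=r$ and $\varepsilon\le c_1/\kappa$, and keep repeating the last block. On the same event, the error after $jP$ further blocks is at most $2^{-j}\varepsilon$, for every $j\ge0$.*

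**Proof sketch.** A block of total stepsize $T$ is safe once $\Gamma T\|e\|$ is small, even far from the solution in factor distance. The reason is that $\mathcal K$ changes only about as much as the residual does. A predetermined schedule therefore needs a deadline by which the residual is certain to halve.

The potential supplies this deadline. At a point with small gradient, a large residual must come from signal directions that are still underrepresented in $W$. These directions grow multiplicatively and lower a nonnegative log-determinant potential. Its initial value is $\widetilde O(r)$, so a residual of size $\rho$ cannot persist beyond total stepsize $\widetilde O(r/\rho)$.

### 4.2 The exponent cannot be improved by stable schedules

The following is a version of the classical polynomial lower bound. For $d_1=d_2=1$, $\mathcal A=I$ and $X_\star=\sigma$, the Hessian at a solution has the eigenvalue $2\sigma$. Hypothesis (6) says that this mode is not amplified.

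**Proposition 4.3.** *Let $\kappa\ge2$, and let $h_0,\dots,h_{n-1}\ge0$ satisfy*

$$|p_{0,n}(2\sigma)|\le1\quad\text{for all }\sigma\in[1/\kappa,1]. \tag{6}$$

*Suppose that, for the scalar target $1/\kappa$, these steps lead from a point with $\|W_0\|_F^2\le1/(3\kappa)$ to error below $1/(2\kappa)$. Then $n\gtrsim\sqrt\kappa$.*

*Proof.* The last iterate has $\|W\|_F^2\ge2|X|>1/\kappa$. While $\|W\|_F^2\le1/\kappa$, (4) gives $\|M\|_{\rm op}\le3/(2\kappa)$. Hence $\sum_th_t\ge\kappa/3$.

If $n\le\sqrt\kappa$, Chebyshev's extremal growth bound extends (6) to $|p_{0,n}|\lesssim1$ on $[0,2]$. Markov's polynomial inequality then gives $\sum_th_t=|p_{0,n}'(0)|\lesssim n^2$. ∎

Our schedule satisfies (6) when $\varepsilon\le1/\kappa$. The prelude amplifies by at most $e^{O(C_2\ell^3)}$, no block amplifies, and the last stage contracts by $e^{-cr\Lambda}$. We prove no lower bound for schedules that violate (6) or that use the individual singular values.

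## 5 Recovery from Gaussian measurements

Suppose the sensing matrices have independent $N(0,1/m)$ entries. Rank-$3r$ RIP then holds with high probability once $m\ge C\delta^{-2}rd\log d$ (Recht et al., 2010; Candès & Plan, 2011). This gives the following comparison for noiseless isotropic sensing, with logarithms omitted.

| Schedule | Initialization | Width | Measurements | Steps |
|---|---|---|---|---|
| Silver (Anonymous, 2027) | spectral | $r$ | $r^2\kappa^3d$ | $\kappa^{0.786\ldots}$ |
| Regime I | small random | $\ge r$ | $(r^2\kappa^2+r^3)d$ | $r^2+r^{3/2}\sqrt\kappa$ |
| Regime II | small random | $\ge d$ | $r^3d$ | $r^2+r^{3/2}\sqrt{\min\{\kappa,1/\varepsilon\}}$ |

## 6 Conclusion

In noiseless near-isometric sensing, long steps are compatible with small random initialization. If their size grows according to a fixed timetable, plain gradient descent passes the saddles and attains square-root dependence on the condition number, up to rank and logarithmic factors. Removing the rank factors and allowing ill-conditioned measurements are left open.

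## A Proof of Theorem 4.1 and Corollary 4.2

The proof uses Proposition 3.2 and two lemmas from Appendix B: a bound for perturbed linear iterations (Lemma B.1) and estimates for factors of nearly rank $r$ (Lemma B.2).

### A.1 Conventions and coordinates

We choose the constants in the order $C_1,\vartheta,c_1,C_2,C_0$, where $\vartheta\in(0,1/2)$ is small. Constants hidden in $\lesssim$ do not depend on the last four.

There are $O(\ell)$ stages, and one value $\Gamma\lesssim\ell^{13}$ serves for all their blocks. Increasing $C_0$ therefore makes $\ell\Gamma^2/\Lambda$ and $\ell/\sqrt\Lambda$ as small as we wish.

Put $\iota=\eta^2\varepsilon$. In stage $\rho$, put $T=\eta/\bar\rho$ and $b=\bar\rho/(r\sqrt\Lambda)$. Then

$$T\rho\le\eta,\qquad P\eta=r\Lambda,\qquad P\eta^2=\Lambda^{-1},\qquad \sqrt r\,\iota\lesssim\eta\rho,\qquad \iota^2/b\lesssim\eta^3\varepsilon. \tag{7}$$

Work in an orthonormal basis of $\mathbb R^d$ that begins with $Q_+$. In this basis, $Z_\star=\operatorname{diag}(2\Sigma,0)$ and $\widetilde X_\star=\operatorname{diag}(\Sigma,-N)$, with $0\preceq N\preceq I$.

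Let $F$ consist of the first $r$ rows of $W$, and let $F_1$ be its leading $r\times r$ block. When $F_1$ is invertible, there are unique $\Theta$ and $J$ such that the first $r$ columns of $J$ vanish and

$$W=YF+[0;J],\qquad Y=[I;\Theta].$$

Put

$$Y^\perp=[-\Theta,\ I],\qquad S=FF^\top,\qquad A=[I,\ 0]\,BY,\qquad x=(\Theta,\ J/\iota).$$

We measure $x$ in Frobenius norm. Note that

$$J=Y^\perp W,\qquad \Delta_{11}=S-2\Sigma,\qquad \Delta_{12}=S\Theta^\top+FJ^\top. \tag{8}$$

Gradient descent commutes with right multiplication by an orthogonal matrix. Call $W$ a *seed* if, after such a multiplication,

$$\|W\|_F\le\eta\iota,\qquad \sigma_{\min}(F_1)\ge e^{-2\sqrt\Lambda},\qquad \|\Theta\|_F\le\vartheta/4. \tag{9}$$

A seed has $\|e\|\le2\sqrt r$ and $\|x\|\le\vartheta/2$. Appendices A.2–A.5 prove the conclusions from any seed, keeping this rotation fixed. Appendix A.6 shows that the stages begin at a seed.

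Call a point *controlled* in stage $\rho$ if $F_1$ is invertible, $\|e\|\le3\rho$ and $\|x\|\le2\vartheta$. Such a point lies within $\iota$ of a matrix of rank $r$. Lemma B.2 then gives, for large enough $C_1$,

$$\|\Delta\|_F+\|A\|_F+\|B_{12}\|_F\lesssim\rho,\qquad \|\widetilde E\|_{\rm op}+\|\widetilde EY\|_F\lesssim\eta\rho, \tag{10}$$

as well as $\|W\|_{\rm op}\lesssim\sqrt r$ and $\|\mathcal K\|\le C_1(1+\rho)$. We also take $C_1\ge2$.

### A.2 Stability over one block

Number the iterates of the block from zero. Let $t_*$ be the index of a largest step, and put

$$\nu^2=\langle e_0,\min\{1,T\mathcal K_0\}e_0\rangle,\qquad \bar\nu=\nu+\Gamma^2\eta^2\rho .$$

**Lemma A.1.** *If $F_1$ is invertible at the start, $\|e_0\|\le2\rho$ and $\|x_0\|\le\vartheta$, then every iterate of the block is controlled. Moreover,*

$$\|e_n\|\le\|e_0\|-c\nu^2/\rho+C\Gamma^2\eta^2\rho,\qquad \|x_n\|\le\|x_0\|+C\Gamma^2\eta^2, \tag{11}$$

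$$\max_t\|e_t-e_0\|\lesssim\bar\nu,\qquad \|\nabla g(W_{t_*})\|_F^2\lesssim\bar\nu^2/T+\rho^2(\bar\nu+\Gamma\eta\rho). \tag{12}$$

*Proof.* Suppose that $W_0,\dots,W_t$ are controlled. We show that $W_{t+1}$ is controlled.

**The residual.** Let $\mu=\max_{s\le t+1}\|e_s-e_0\|$. Pairing (3) with $e_s$ gives, for $s\le t$,

$$h_s\|\nabla g(W_s)\|_F^2\,(1-3h_s\rho)\le\langle e_s,e_s-e_{s+1}\rangle\le6\rho\mu .$$

Thus $h_s\|\nabla g(W_s)\|_F^2\lesssim\rho\mu$. By Proposition 3.2(4), the squared length of the path is $\lesssim\Gamma T\rho\mu\le\Gamma\eta\mu$. Lemma B.2(3) now yields

$$\|\mathcal K_s-\mathcal K_0\|\lesssim\mu+\iota^2+\Gamma\eta\mu+\sqrt{\Gamma\eta\rho\mu}\lesssim\mu+\Gamma\eta\rho. \tag{13}$$

Consequently,

$$e_{s+1}=(I-h_s\mathcal K_0)e_s+h_s\xi_s,\qquad \|\xi_s\|\lesssim\Gamma\eta\rho^2+\rho\mu. \tag{14}$$

Lemma B.1 gives $\mu\lesssim\bar\nu$ and $\|e_{t+1}\|\le2\rho+C\Gamma\eta\rho\le3\rho$.

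**The coordinates.** By (4), a step from a controlled point gives

$$F_+=(I-hA)F-hB_{12}J,\qquad F_{1,+}=(I-hA)F_1. \tag{15}$$

Since $\|hA\|_F\lesssim\eta$, the matrix $F_{1,+}$ is invertible. We have $Y_+^\perp(I-hM)Y=0$ and $Y_+^\perp=Y^\perp-(\Theta_+-\Theta)[I,\ 0]$. Together with $Y^\perp Z=JW^\top$, these give the exact identities

$$\Theta_+=\Theta-h(N\Theta+\Theta\Sigma)-h\big(\tfrac12JW^\top+Y^\perp\widetilde E\big)Y+h(\Theta_+-\Theta)A,$$

$$J_+=J-hNJ-h\big(\tfrac12JW^\top+Y^\perp\widetilde E\big)[0;J]+h(\Theta_+-\Theta)B_{12}J .$$

The map $(\Theta,J)\mapsto(N\Theta+\Theta\Sigma,\ NJ)$ is self-adjoint with spectrum in $[0,2]$. By (7) and (10), the remaining forcing for $x$ is

$$\lesssim\eta\rho+\rho\max_{s\le t+1}\|x_s-x_0\| .$$

Lemma B.1 gives $\|x_{t+1}\|\le\vartheta+C\Gamma\eta\le2\vartheta$. This closes the induction. The endpoint bound of Lemma B.1, with $R_0=2\rho$ for $e$ and $R_0=1$ for $x$, gives (11).

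**The gradient.** Since $h_{t_*}\ge T/16$, (14) gives $\|T\mathcal K_0e_{t_*}\|\lesssim\bar\nu$. The inequality $z\le\min\{1,z\}+z^2$ for $z\ge0$ then shows

$$T\langle e_{t_*},\mathcal K_0e_{t_*}\rangle\le(\nu+\mu)^2+\|T\mathcal K_0e_{t_*}\|^2\lesssim\bar\nu^2 .$$

Combining this with (2) and (13) proves (12). ∎

### A.3 The potential

Define

$$\Phi=\tfrac12\log\det(S+bI)-\log|\det F_1|,\qquad u=b\operatorname{tr}\big((S+bI)^{-1}\Sigma\big).$$

Clearly $u\ge0$, and $\Phi\ge0$ because $S\succeq F_1F_1^\top$. The quantity $u$ measures the signal carried by directions in which $S$ is small.

**Lemma A.2.** *In a stage with $\bar\rho=\rho$, a step from a controlled point satisfies*

$$\Phi_+-\Phi\le-hu+Ch\rho/\sqrt\Lambda .$$

*Proof.* Put $A'=(I-hA)^{-1}$ and $F'=F-hA'B_{12}J$. By (15), the factor $\det(I-hA)$ cancels between the two terms of $\Phi_+$. Therefore

$$\Phi_+-\Phi=\tfrac12\log\det\big(F'F'^\top+bA'A'^\top\big)-\tfrac12\log\det(S+bI).$$

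We have

$$\|A'A'^\top-I-hA-hA^\top\|_*\lesssim h^2\rho^2,\qquad \|A'B_{12}J\|_*\lesssim\rho\iota,\qquad \|(S+bI)^{-1}F\|_{\rm op}\le b^{-1/2}.$$

Concavity of $\log\det$, together with (7), gives

$$\Phi_+-\Phi\le hb\operatorname{tr}\big((S+bI)^{-1}A\big)+Ch\eta\rho .$$

By (8),

$$A=-\Sigma+\tfrac12S+\tfrac12S\Theta^\top\Theta+\tfrac12FJ^\top\Theta+[I,\ 0]\widetilde EY .$$

The first term contributes $-hu$. Up to constants, the other four contribute at most $h$ times $rb$, $b$, $\sqrt b\,\iota$ and $\sqrt r\,\eta\rho$, respectively. Each of these is $\lesssim\rho/\sqrt\Lambda$. ∎

### A.4 Residual, gradient and missing signal

Let $\Pi$ be the spectral projector of $S$ onto $[b,\infty)$, and put $\Pi^\perp=I-\Pi$.

**Lemma A.3.** *At a controlled point,*

$$\|e\|^2\lesssim\rho\Big(b^{-1/2}\|\nabla g\|_F+\operatorname{tr}\big((S+\Sigma)\Pi^\perp\big)+(\vartheta+\eta)\rho\Big).$$

*Proof.* Let $\Pi_R$ be the orthogonal projector onto the row space of $\Pi F$. Let $\Pi_L$ be the orthogonal projector onto the range of $W\Pi_R$. Then

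$$G\succeq b\Pi_R,\qquad Z\succeq b\Pi_L,\qquad \|W\Pi_R^\perp\|_F^2\lesssim\operatorname{tr}(S\Pi^\perp)+\iota^2. \tag{16}$$

For the balancing residual,

$$\|\Omega\|_F\le2\|\Pi_R\Omega\|_F+\|\Pi_R^\perp\Omega\Pi_R^\perp\|_F\le2b^{-1/2}\|W\Omega\|_F+\|W\Pi_R^\perp\|_F^2 .$$

Multiplying by $\|\Omega\|_F\lesssim\rho$ and using (2) and (16) gives the required bound on $\|\Omega\|_F^2$.

For the measurement residual, we have $\|R\|_{\rm op}\lesssim\rho$ and $\|\widetilde R\Pi_L\|_F\le b^{-1/2}\|\widetilde RW\|_F$. Hence

$$2\|\mathcal A(X)-y\|^2=\langle\widetilde R,\Delta\rangle\lesssim\rho\Big(b^{-1/2}\|\nabla g\|_F+\|\Pi_L^\perp\Delta\Pi_L^\perp\|_*\Big).$$

The nuclear norm is at most $\|W\Pi_R^\perp\|_F^2+2\|\Pi_L^\perp[I;0]\Sigma^{1/2}\|_F^2$.

To bound the second term, let $F^\sharp$ be the pseudoinverse of $\Pi F$. The columns of $WF^\sharp=[\Pi;\ \Theta\Pi+JF^\sharp]$ lie in the range of $\Pi_L$. Therefore

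$$\|\Pi_L^\perp[I;0]\Sigma^{1/2}\|_F^2\le\operatorname{tr}(\Sigma\Pi^\perp)+2\|\Theta\Pi\Sigma^{1/2}\|_F^2+2\iota^2/b .$$

Finally, (8) and (10) give

$$2\|\Theta\Pi\Sigma^{1/2}\|_F^2\le\operatorname{tr}(\Theta S\Theta^\top)+C\vartheta^2\rho=\operatorname{tr}\big(\Theta(\Delta_{12}-FJ^\top)\big)+C\vartheta^2\rho\lesssim(\vartheta+\eta)\rho .$$

The terms involving $\iota$ are $\lesssim\eta\rho$ by (7). ∎

### A.5 Every stage halves the residual

We prove by induction that stage $\rho$ starts with $\|e\|\le\rho$ and ends with $\|e\|\le\rho/2$.

**All iterates are controlled.** By (11) and $P\eta^2=\Lambda^{-1}$, the total increase of $\|e\|$ across the blocks of one stage is at most $C\Gamma^2\rho/\Lambda\le\rho/4$. The total increase of $\|x\|$ across all stages is at most $C\ell\Gamma^2/\Lambda\le\vartheta/2$. Thus Lemma A.1 applies to each block in turn.

**Most blocks have a small gradient.** Summing (11) over the stage gives $\sum\nu^2\lesssim\rho^2$. Also, $\Gamma^2\eta^2\le P^{-1/2}$. Hence at least three quarters of the blocks have $\bar\nu\lesssim\rho/\sqrt P$. For those blocks, (12) gives

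$$\|\nabla g(W_{t_*})\|_F^2\lesssim\frac{\rho^2\bar\rho}{r\Lambda},\qquad\text{so}\qquad b^{-1/2}\|\nabla g(W_{t_*})\|_F\lesssim\rho\Lambda^{-1/4}. \tag{17}$$

**Most blocks miss little signal.** Suppose first that $\rho\le c_1/\kappa$. For small $c_1$, (8) and (10) give $S\succeq\kappa^{-1}I\succeq bI$. Thus $\Pi^\perp=0$ throughout the stage.

Otherwise $\bar\rho=\rho$ in this stage and in all earlier ones. At the seed, $\Phi\le2r\sqrt\Lambda$. Lowering $b$ between stages can only lower $\Phi$. The error terms of Lemma A.2 sum to at most $CP\eta/\sqrt\Lambda=Cr\sqrt\Lambda$ per stage. Since $\Phi\ge0$ and $u\ge0$, the present stage satisfies

$$\sum_th_tu_t\lesssim\ell r\sqrt\Lambda .$$

Each block has $h_{t_*}\ge T/16$, and $PT=r\Lambda/\rho$. Hence at least three quarters of the blocks have $u_{t_*}\lesssim\rho\ell/\sqrt\Lambda$. At time $t_*$ in those blocks,

$$\operatorname{tr}\big((S+\Sigma)\Pi^\perp\big)\le rb+2u\lesssim\rho\ell/\sqrt\Lambda. \tag{18}$$

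**Conclusion.** In either case, some block satisfies both (17) and (18). For it, Lemma A.3 gives

$$\|e_{t_*}\|^2\lesssim\rho^2\big(\vartheta+\Lambda^{-1/4}+\ell/\sqrt\Lambda\big).$$

Choose $\vartheta$ small and then $C_0$ large, so that $\|e_{t_*}\|\le\rho/8$. By (12), this block starts with residual at most $\rho/4$. The remaining blocks add at most $\rho/4$, which completes the induction.

The last stage ends with $\|e\|\le\varepsilon/2$. Lemma B.2(1) converts the residual bounds into the stated matrix errors. Each block has

$$\lesssim1+\sqrt{\eta\min\{\kappa,1/\varepsilon\}/c_1}$$

steps. Multiplying by $O(\ell)P$ and adding $n_0$ gives the step count.

**Proof of Corollary 4.2.** When $k=r$, we have $J=0$, and every error term involving $\iota$ is absent. The argument above then needs no lower bound on $\rho$. For $\rho\le c_1/\kappa$, the block does not depend on $\rho$. At the start of each such stage,

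$$\|\Theta\|_F=\|\Delta_{21}S^{-1}\|_F\le C\rho\kappa\le\vartheta/2$$

for small $c_1$. The halving argument therefore applies indefinitely. ∎

### A.6 Random initialization produces a seed

By Markov's inequality, $\|W_0\|_F\le\alpha\sqrt{2d/\varepsilon}$ with probability at least $1-\varepsilon/2$. By (5), this is at most $\eta\iota(20\kappa)^{-2n_0}$.

We also need the following bound. For $j\le k$, a $j\times k$ matrix with independent $N(0,\alpha^2/k)$ entries satisfies

$$\sigma_j\ge\alpha\varepsilon/(4j^2)\quad\text{with probability at least }1-\varepsilon/2. \tag{19}$$

Indeed, the squared distance from a row to the span of the others has law $\alpha^2\chi^2_n/k$, where $n=k-j+1\ge k/j$. Apply $\Pr(\chi_n^2\le s^2n)\le2s$ with $s=\varepsilon/(4j)$, and use that $\sigma_j^{-2}$ is at most the sum of the inverse squared distances.

Put $s_0=\alpha\varepsilon/(8d^2)$. Then $s_0/2\ge e^{-2\sqrt\Lambda}$.

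**Regime II.** Apply (19) with $j=d$. Let $O$ be an orthonormal basis of the range of $W_0^+Q_+$, and rotate so that $W_0O$ forms the first $r$ columns. Then $\Theta=0$ and $\sigma_{\min}(F_1)\ge s_0$. Thus $W_0$ is a seed.

**Regime I.** Let $\widehat Y$ be the symmetric dilation of $\mathcal A^*y$. By RIP,

$$\|\widehat Y-\widetilde X_\star\|_{\rm op}+\|(\widehat Y-\widetilde X_\star)Q_+\|_F\lesssim\delta\sqrt r\le c_1/\kappa .$$

For small $c_1$, the matrix $\widehat Y$ therefore has $2r$ eigenvalues $\pm\widehat\Sigma$, with $\widehat\Sigma$ in $[7/(8\kappa),9/8]$. All its other eigenvalues have magnitude at most $1/(8\kappa)$.

Let $\widehat Q_\pm$ be the corresponding eigenvectors, chosen so that $\widehat Q_-=D\widehat Q_+$. By the Davis–Kahan theorem, $\widehat Q_+$ is within $O(c_1)$, in Frobenius norm, of an orthonormal basis of the range of $Q_+$.

With probability at least $1-\varepsilon/2$, there is a $k\times r$ matrix $O$ with orthonormal columns such that

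$$\widehat Q_+^\top W_0O=H_0,\qquad \widehat Q_-^\top W_0O=\chi H_0,\qquad \sigma_{\min}(H_0)\ge s_0,$$

for a scalar $\chi$. There are three cases, each using (19) once.

- If $V_0=0$, take a basis of the row space of $\widehat Q_+^\top W_0$. Then $\chi=1$.
- If both factors are Gaussian and $k\ge2r$, apply the pseudoinverse of $[\widehat Q_+,\widehat Q_-]^\top W_0$ to $\mathbb R^r\times\{0\}$, and take a basis of the image. Then $\chi=0$.
- If $r=k=1$, take $O=1$.

In each case, $\sqrt r\,|\chi|\le\|W_0\|_F/s_0$.

Let $\psi(z)=\prod(1+hz)$, where the product runs over one sweep. For $z\in[7/(8\kappa),9/8]$ and $|z'|\le1/(8\kappa)$,

$$|\psi(-z)|\le\psi(z)/3,\qquad |\psi(z')|\le\psi(z)/3. \tag{20}$$

The first bound holds because some step has $hz\in[1/2,1]$. The second holds because the last step is at least $8\kappa$. In both comparisons, every other factor has ratio at most one.

Write $\nabla g(W)=-\widehat YW+\mathcal C(W)$, where the cubic term satisfies $\|\mathcal C(W)\|_F\lesssim\|W\|_F^3$. Prelude steps are at most $16\kappa$. Induction gives $\|W_s\|_F\le(20\kappa)^s\|W_0\|_F\le\eta\iota$ for $s\le n_0$. Summing the cubic errors gives

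$$\|W_{n_0}-\psi(\widehat Y)^{t_0}W_0\|_F\le C(20\kappa)^{3n_0}\|W_0\|_F^3\le\|W_0\|_F .$$

Use (20), including its consequence $\psi(z)\ge3$. We obtain

$$\big\|W_{n_0}OH_0^{-1}\psi(\widehat\Sigma)^{-t_0}-\widehat Q_+\big\|_F\lesssim3^{-t_0}\|W_0\|_F/s_0\lesssim3^{-t_0}(d/\varepsilon)^3 .$$

For small $c_1$ and large $C_2$, the columns $W_{n_0}O$ thus have $\|\Theta\|_F\le\vartheta/4$ and $\sigma_{\min}(F_1)\ge s_0/2$. Hence $W_{n_0}$ is a seed. This completes the proof of Theorem 4.1. ∎

## B Supporting lemmas

### B.1 Construction of the blocks

We first work with $\lambda=\sin^2\omega$, where $0\le\omega\le\pi/4$. Define

$$c_{j,\varphi}=1-\frac{\sin^2(2^j\omega)}{\sin^2\varphi}.$$

The double-angle formula gives $c_{j,\varphi}=c_{j-1,\pi/2-\varphi/2}\,c_{j-1,\varphi/2}$. Given $j$ and $\varphi\in[\pi/4,\pi/2]$, put $\varphi_l=\pi/2-2^{l-j}\varphi$ for $l<j$. These angles also lie in $[\pi/4,\pi/2]$. Iterating the formula gives

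$$c_{l,\,2^{l-j}\varphi}=\Big(1-\frac\lambda{\sin^2(2^{-j}\varphi)}\Big)\prod_{l'<l}c_{l',\varphi_{l'}},\qquad0\le l\le j. \tag{21}$$

Let $j_*\ge0$ be the least integer with $4^{j_*}\ge2LT$, and let $a=\max\{4,\lceil\log_2(j_*+1)\rceil\}$. Define step sequences by

$$\mathsf S_j(\varphi)=\big[\,\mathsf S_{j-1}(\varphi_{j-1}),\ \dots,\ \mathsf S_0(\varphi_0),\ \ \mathsf D_{j-a},\ \ 1/\sin^2(2^{-j}\varphi)\,\big],$$

$$\mathsf D_j=\big[\,\mathsf S_j(\pi/4),\ \mathsf S_j(\pi/4),\ \mathsf S_j(\pi/4),\ \mathsf D_{j-1}\,\big],$$

with $\mathsf D_j$ empty for $j<0$. The block $\mathsf B(T,L)$ is $\mathsf D_{j_*}$, rescaled to have sum $T$.

**Prefixes and contraction.** Write $|\mathsf S|$ for the absolute value of the polynomial of a sequence $\mathsf S$. By (21) and induction,

$$|\mathsf S_j(\varphi)|\le|c_{j,\varphi}|\le1,\qquad |\mathsf D_j|\le\prod_{l=0}^j|\cos(2^{l+1}\omega)|^3\le\min\{1,(2^{j+1}\omega)^{-3}\}. \tag{22}$$

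The last inequality uses $\prod_{l=0}^j\cos(2^{l+1}\omega)=\sin(2^{j+2}\omega)/(2^{j+1}\sin2\omega)$.

By induction, every prefix of $\mathsf D_{j_*}$ is a concatenation of complete $\mathsf S$-sequences. Its polynomial is therefore bounded by one. Moreover,

$$|\mathsf D_{j_*}|^2\le1-c\min\{1,4^{j_*}\lambda\}. \tag{23}$$

To see this, use the factor $\cos(2^{j_*+1}\omega)$ when $2^{j_*+1}\omega\le\pi/2$, and the last bound in (22) otherwise.

**Sizes.** The final step of $\mathsf S_j(\varphi)$ lies between $(4/\pi^2)4^j$ and $2\cdot4^j$. For $\varphi=\pi/4$, it is at least $4^j$.

Let $z_j$ be the supremum over $\varphi$ of the length, the sum, or the sum of square roots of $\mathsf S_j(\varphi)$. Then

$$z_j\le\sum_{l<j}z_l+3\sum_{l\le j-a}z_l+w_j,$$

with $w_j=1$, $2\cdot4^j$ or $2^{j+1}$, respectively.

For the sum, induction gives $z_j\le4\cdot4^j$. Hence $\mathsf D_{j_*}$ has sum between $4^{j_*}$ and $16\cdot4^{j_*}$.

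For the other two quantities, set $y_j=\max_{i\le j}2^{-i}\sum_{l\le i}z_l$. Then $y_j\le(1+3\cdot2^{-a})y_{j-1}+2^{-j}w_j$. Since $2^a\ge j_*+1$, the sequence $\mathsf D_{j_*}$ has length $\lesssim2^{j_*}$ and sum of square roots $\lesssim(j_*+1)2^{j_*}$.

Rescaling maps $[0,L]$ into $[0,1/2]$. This proves the length bound and properties 1, 3 and 4.

**Perturbations.** Divide the range of $\omega$ into the bands $(2^{-i-1},2^{-i}]$ for $0\le i<j_*$, and the band $[0,2^{-j_*}]$ with index $i=j_*$. Fix a band $i$.

For a sequence $\mathsf S$, let $o(\mathsf S)$ be the sum, over its steps, of the step times the supremum on this band of the absolute product of all later factors. Put $\gamma_j=4^{-j}\sup_\varphi o(\mathsf S_j(\varphi))$.

If $j\le i$, every step satisfies $h\lambda\le2$, so $\gamma_j\le4$. For $j>i$, we have the following estimates.

- By (21), the factors following $\mathsf S_l(\varphi_l)$ inside $\mathsf S_j(\varphi)$ have absolute product at most $|c_{l,2^{l-j}\varphi}|\,|\mathsf D_{j-a}|$. This is at most $2\cdot4^{j-\max\{l,i\}}\min\{1,8^{a+i-j}\}$.
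- By (22), $o(\mathsf D_{j-a})\le3\sum_{l\le j-a}4^l\gamma_l\min\{1,8^{i+1-l}\}$.
- The final step is at most $2\cdot4^j$, and its factor is at most $2\cdot4^{j-i}$ in absolute value.

The terms with $l\le i$ contribute a constant to $\gamma_j$. Therefore

$$\gamma_j\le C+2\min\{1,8^{a+i-j}\}\sum_{i<l<j}\gamma_l+48\sum_{i<l<j}2^{i-l}\gamma_l .$$

Bounding the two coefficients by $2$ and $48$ first gives

$$\gamma_*:=\sum_{i<l\le i+2a}\gamma_l\lesssim51^{2a}.$$

For $j>i+2a$, the coefficients of the terms with $l>i+2a$ sum to less than $1/2$, because $a\ge4$. Induction then gives $\gamma_j\le2C+100\gamma_*$. Thus $\gamma_j\lesssim(j_*+1)^{12}$ for all $j\le j_*$.

Finally, split any prefix into complete $\mathsf S$-sequences. A piece of level $l$ has polynomial bounded by one, total stepsize $\gtrsim4^l$, and $o$-value at most $4^l\gamma_l$. Summing over the pieces, and then over the $j_*+1$ bands, proves property 2 with $\Gamma\lesssim(j_*+1)^{13}$. ∎

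### B.2 Perturbed linear iterations

**Lemma B.1.** *Use the steps of $\mathsf B(T,L)$. Let $H$ be self-adjoint with spectrum in $[0,L]$, let $t\le n$, and suppose*

$$x_{s+1}=(I-h_sH)x_s+h_s\xi_s\qquad(s<t).$$

*Put $\mu=\max_{s\le t}\|x_s-x_0\|$ and $\nu^2=\langle x_0,\min\{1,TH\}x_0\rangle$. Assume that $\|\xi_s\|\le a_0+a_1\mu$ and $\Gamma Ta_1\le1/2$. Then*

$$\mu\le4\nu+2\Gamma Ta_0,\qquad \|x_t\|\le\|x_0\|+2\Gamma Ta_0+4\Gamma Ta_1\nu .$$

*If $t=n$, then for every positive $R_0\ge\|x_0\|$,*

$$\|x_n\|\le\|x_0\|-c\nu^2/R_0+C(\Gamma Ta_1)^2R_0+2\Gamma Ta_0 .$$

*Proof.* Property 2 gives

$$\|x_s-p_{0,s}(H)x_0\|\le\Gamma T(a_0+a_1\mu).$$

We also have $|p_{0,s}(\lambda)-1|\le2\min\{1,T\lambda\}$. For $T\lambda\le1$, this holds because every factor lies in $[0,1]$. Otherwise it follows from property 1. Hence $\mu\le2\nu+\Gamma Ta_0+\mu/2$, which is the first bound.

The displayed deviation is then at most $2\Gamma Ta_0+4\Gamma Ta_1\nu$, which gives the second bound.

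By property 3, $\|p_{0,n}(H)x_0\|\le\|x_0\|-c\nu^2/(2R_0)$. Young's inequality absorbs the term $4\Gamma Ta_1\nu$ into half of this decrease, at a cost of $C(\Gamma Ta_1)^2R_0$. ∎

### B.3 Factors of nearly rank $r$

**Lemma B.2.** *Let $\delta\le1/2$. Suppose that $W$ and $W'$ each lie within Frobenius distance $\iota$ of a matrix of rank at most $r$.*

1. *$\|X-X_\star\|_F\le(1-\delta)^{-1/2}\|e\|+C\iota^2$, and $\|\Delta\|_F\lesssim\|e\|+\iota^2$.*
2. *$\|\widetilde EH\|_F\lesssim\delta(\|e\|+\iota^2)\|H\|_{\rm op}$ for every $H$ with at most $r$ columns, and $\|\mathcal K\|\lesssim\|Z\|_{\rm op}+\iota^2$.*
3. *If gradient steps lead from $W$ to $W'$ along a path of length $\tau$, then*

$$\|\mathcal K'-\mathcal K\|\lesssim\|e'-e\|+\iota^2+\tau^2+\tau\sqrt{\|e\|+\|e'\|}.$$

*Proof.* Truncating the singular value decomposition of $W$ shows that $Z$ and $X$ are each the sum of a matrix of rank at most $r$ and a matrix of nuclear norm at most $\iota^2$. RIP therefore gives the first inequality in part 1, as well as

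$$\|X-X'\|_F\lesssim\|e-e'\|+\iota^2 .$$

Expanding by blocks gives the identity

$$\|Z-Z'\|_F^2=4\|X-X'\|_F^2+\|\Omega\|_F^2+\|\Omega'\|_F^2-2\|W^\top DW'\|_F^2. \tag{24}$$

Taking $W'$ to be a balanced factorization of $X_\star$ bounds $\Delta$.

Polarized RIP states that

$$|\langle(\mathcal A^*\mathcal A-I)H_1,H_2\rangle|\le\delta\|H_1\|_F\|H_2\|_F$$

when the two ranks sum to at most $3r$. Apply it to the low-rank part of $X-X_\star$, and to each rank-one term of the remainder. This bounds $\widetilde EH$.

RIP also gives $\|\widetilde R_uH\|_F\lesssim\|u\|\,\|H\|_{\rm op}$ when $H$ has at most $2r$ columns. With (1), this proves the bound on $\mathcal K$, and also

$$\|\mathcal K'-\mathcal K\|\lesssim\|Z'-Z\|_F+\|G'-G\|_F+\iota^2. \tag{25}$$

For part 3, put $\Xi=W'-W$, so that $\|\Xi\|_F\le\tau$. Since $2\operatorname{sym}(W^\top DW')=\Omega+\Omega'-\Xi^\top D\Xi$, identity (24) gives

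$$\|Z'-Z\|_F^2\le4\|X'-X\|_F^2+\tfrac12\|\Omega'-\Omega\|_F^2+\|\Omega+\Omega'\|_F\,\tau^2. \tag{26}$$

It remains to control $G'-G$. At every point of the path, $W_s^\top\nabla g(W_s)$ is symmetric by (4). Hence

$$\operatorname{skew}(W^\top\Xi)=\sum_sh_s\operatorname{skew}\big((W_s-W)^\top\nabla g(W_s)\big),$$

which has Frobenius norm at most $\tau^2$. Moreover,

$$\|W\Xi^\top+\Xi W^\top\|_F^2\ge2\|\operatorname{sym}(W^\top\Xi)\|_F^2-2\|\operatorname{skew}(W^\top\Xi)\|_F^2 .$$

Now use

$$W\Xi^\top+\Xi W^\top=Z'-Z-\Xi\Xi^\top,\qquad G'-G=2\operatorname{sym}(W^\top\Xi)+\Xi^\top\Xi .$$

These give $\|G'-G\|_F\lesssim\|Z'-Z\|_F+\tau^2$. Substituting this and (26) into (25) completes the proof. ∎
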